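# Equivalent Halves of Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Stephan constructed a complete BC-learnable class which is symmetric, that is, equivalent to both halves of each of its splittings. They asked whether the halves of every splitting can instead be equivalent to each other and strictly below the class. We answer this question by generalising their theorem. For every BC-learnable class $\mathcal H$ we construct a BC-learnable class $\mathcal L$ whose halves are all very strongly equivalent and lie above $\mathcal H$. For each of weak, strong and very strong reducibility, $\mathcal L$ reduces to its halves if and only if $\mathcal H$ is complete. In particular, one class answers the question positively for all three reducibilities. It also follows that countably many incomplete classes always have an incomplete symmetric strict upper bound. Finally, we extend the non-existence of symmetric classes from explanatory learning to vacillatory learning with any fixed number of anomalies.

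**Keywords:** inductive inference, intrinsic complexity, splittings, vacillatory learning.

## 1 Introduction

In Gold's model [4], a learner receives the elements of a language one at a time and must eventually produce a grammar for it. The theory of intrinsic complexity [3, 5] compares two such learning problems by translating data in one direction and grammars in the other. Jain and Stephan [6] used these reductions to carry Ladner's notion of mitoticity [7] over to learning theory. They proved, among other things, that every splitting of a strongly BC-complete class has a strongly BC-complete half.

Li and Stephan [8] then found a very strongly BC-complete class which is equivalent to *both* halves of *every* splitting. They also gave a strongly incomplete class with this property, and proved that no EX-learnable class has it. Their paper ends with the following problem, which to our knowledge has remained open.

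**Question 1.** *Can a BC-learnable class $\mathcal L$ have a splitting and satisfy $\mathcal L_0\equiv_r\mathcal L_1<_r\mathcal L$ for all of its splittings $\mathcal L_0,\mathcal L_1$?*

We use the following terminology.

- A *language* is an r.e. subset of $\mathbb N$, and a *class* is a set of languages. Classes need not be effectively enumerable. We fix an acceptable numbering $W_0,W_1,\ldots$ and write $K$ for the halting problem.
- A sequence is *over* $L$ if its entries lie in $L\cup\{\#\}$, where $\#$ is a pause symbol. A *text* for $L$ is an infinite sequence over $L$ containing every element of $L$.
- A *machine* is a total recursive function from finite sequences to $\mathbb N$. Its outputs on a text are its values on the initial segments. A *translator* is a general recursive operator from texts to texts.
- A machine *BC-learns* $\mathcal L$ if, on every text for any $L\in\mathcal L$, almost all of its outputs are indices of $L$.
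- A machine *$\mathrm{FEX}^a$-learns* $\mathcal L$ if, on every such text, it has finitely many different outputs, and almost all outputs $e$ satisfy $|W_e\triangle L|\le a$. This is vacillatory learning with anomalies [2, 9]. For $a=*$, the difference need only be finite. Requiring convergence to one index gives $\mathrm{EX}^a$. The superscript $0$ is omitted.

**Definition 2** ([5, 8]). A *weak reduction* from $\mathcal L$ to $\mathcal H$ consists of a translator $\Gamma$ and a general recursive operator $\Theta$ with the following property. For each $L\in\mathcal L$ and each text $T$ for $L$, the sequence $\Gamma(T)$ is a text for some $H\in\mathcal H$, and $\Theta$ maps every sequence converging to an index of $H$ to a sequence converging to an index of $L$.

The reduction is *strong* if $H$ depends only on $L$. A *very strong* reduction is a strong one in which $\Theta$ applies a fixed total recursive function to each index separately.

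Throughout, $r$ ranges over $\{weak,strong,vs\}$. A BC-learnable class is *$r$-complete* if every BC-learnable class is $\le_r$-reducible to it, and *$r$-incomplete* otherwise. The reducibilities are transitive. The translator of any reduction is *1-1*: it maps texts for different members of $\mathcal L$ to texts for different languages. In particular, finite classes are incomplete.

**Definition 3.** A *labelling* of $\mathcal L$ is a function $c:\mathcal L\to\mathbb N$ such that some machine converges to $c(L)$ on every text for every $L\in\mathcal L$. The classes $c^{-1}(n)$ are its *fibres*. A subclass is *classifiable* if its characteristic function is a labelling.

A *splitting* is a partition of $\mathcal L$ into two infinite classifiable subclasses, and a *half* of $\mathcal L$ is a part of some splitting. A class which has a splitting is *$r$-balanced* if the two parts of each splitting are $r$-equivalent. It is *$r$-symmetric* if they are also $r$-equivalent to the class itself.

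Classifiable subclasses are closed under Boolean operations. Moreover, a classifiable subclass of a classifiable subclass is classifiable.

Our main result is Theorem 9. Applied to a very strongly complete class, it gives the complete symmetric class of [8]. Applied to an incomplete class, it answers Question 1 above that class. In place of the single incomplete example of [8], it yields an uncountable ascending chain of incomplete symmetric classes above every incomplete class. Section 4 extends the negative result of [8] from EX to FEX for balanced classes, and to $\mathrm{FEX}^a$ with $a\in\mathbb N$ for symmetric classes. Both bounds on the anomalies are optimal.

## 2 Configurations and Very Strong Reducibility

This section provides the tools for the main construction. We start from the class
$$\mathcal C=\{\{m\}\oplus L: L\text{ is a language and }M_m\text{ BC-learns }L\},$$
where $M_0,M_1,\ldots$ is a standard enumeration of learners. This class is BC-learnable and $vs$-complete [8, Theorem 8]. If $M_m$ BC-learns $\mathcal H$, then $\mathcal H$ is very strongly equivalent to the subclass $\{\{m\}\oplus H:H\in\mathcal H\}$. All members of $\mathcal C$ are nonempty. Taking $L=\emptyset$, we fix a singleton $C_0=\{z_0\}\in\mathcal C$.

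Following Li and Stephan, we store information at positions given by a dominating function. Let
$$f(n)=1+\max\bigl(\{0\}\cup\{\varphi_e(m):e,m\le n,\ \varphi_e(m)\downarrow\}\bigr).$$
This function is nondecreasing and recursively approximable from below. For each partial recursive $\psi$, we have $\psi(n)<f(n)$ for almost all $n$ in the domain of $\psi$.

Identify $\mathbb N$ effectively with the set of quadruples $\langle x,y,u,z\rangle$, where $x,y,z\in\mathbb N$ and $u$ is a finite string of pairs of numbers. Write $\lambda$ for the empty string. The set
$$A=\{\langle x,y,u,z\rangle:y<f(x)\}$$
is recursively enumerable.

**Definition 4.** A *cell* is a pair $(x,u)$, with *column* $x$ and *address* $u$. A *configuration* is a finite partial function $F$ from cells to $\mathcal C$. Its *height* $\operatorname{ht}(F)$ is the largest column in its domain, or $-1$ if $F$ is empty. Put
$$J_F=A\cup\{\langle x,f(x),u,z\rangle:(x,u)\in\operatorname{dom}F,\ z\in F(x,u)\}.$$
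For a set $X$ of configurations, put $\mathcal J[X]=\{J_F:F\in X\}$. If $d>\operatorname{ht}(P)$, the *box* $[P,d]$ consists of the configurations whose restriction to the columns below $d$ equals $P$. We call $P$ its *pattern* and $d$ its *depth*.

Each $J_F$ is a language, the map $F\mapsto J_F$ is injective, and there are countably many boxes. The next two lemmas adapt arguments from the proof of [8, Theorem 9].

**Lemma 5.** *The class of all $J_F$ is BC-learnable.*

*Proof.* Let $M$ BC-learn $\mathcal C$. Obtain $\sigma_{x,y,u}$ from $\sigma$ by replacing each entry $\langle x,y,u,z\rangle$ by $z$ and all other entries by $\#$. On input $\sigma$, conjecture
$$A\cup\{\langle x,y,u,z\rangle:\sigma_{x,y,u}\text{ contains a number and }z\in W_{M(\sigma_{x,y,u})}\}.$$
On a text for $J_F$, triples $(x,y,u)$ with $y<f(x)$ contribute only elements of $A$. The only other contributing triples are the finitely many $(x,f(x),u)$ with $(x,u)\in\operatorname{dom}F$. For each of these, $M$ receives a text for $F(x,u)$ and is eventually always correct. □

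**Lemma 6.** *Suppose a machine $Q$ converges on every text for $J_F$. Then there are a finite sequence $\sigma$ over $J_F$ and a number $d>\operatorname{ht}(F)$ such that $Q(\sigma\tau)=Q(\sigma)$ for all $G\in[F,d]$ and all finite $\tau$ over $J_G$.*

*Consequently, every nonempty classifiable subclass of a class $\mathcal J[X]$ contains $\mathcal J[X\cap V]$ for some box $V$.*

*Proof.* There is a $\sigma$ over $J_F$ such that $Q(\sigma\tau)=Q(\sigma)$ for all $\tau$ over $J_F$. Otherwise we could alternately force a change of output and append the next element of $J_F$, obtaining a text on which $Q$ diverges. This is the locking argument of Blum and Blum [1].

Define a partial recursive function $\psi$ as follows. On input $n$, search for a $\tau$ with $Q(\sigma\tau)\ne Q(\sigma)$ such that all entries of $\tau$ with first coordinate below $n$ belong to $J_F$. Output the largest second coordinate occurring in $\tau$, or $0$ if there is none.

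If $\psi(n)<f(n)$, then the entries of this $\tau$ with first coordinate at least $n$ belong to $A$. Thus $\tau$ is over $J_F$, contrary to the choice of $\sigma$. It follows that $\psi(d)$ is undefined for some $d>\operatorname{ht}(F)$. For $G\in[F,d]$, the sets $J_G$ and $J_F$ agree on quadruples with first coordinate below $d$. Hence no $\tau$ over $J_G$ changes the output.

For the consequence, apply this to a machine classifying the subclass and to a member $J_F$ of it. Every $G\in[F,d]$ satisfies $J_F\subseteq J_G$, so $J_G$ has a text beginning with $\sigma$. □

For $i\in\mathbb N$ and $d>\operatorname{ht}(P)$, define the *move* $\gamma_{i,P,d}$ by
$$\gamma_{i,P,d}(F)=P\cup\bigl\{(\max(x,d),\,(i,x)u)\mapsto F(x,u):(x,u)\in\operatorname{dom}F\bigr\}.$$
Here $(i,x)u$ is the string $u$ with the pair $(i,x)$ placed in front. Thus the move takes every configuration into $[P,d]$ and records its own number $i$ in each transported address. For nonempty $F$, the resulting height is $\max(\operatorname{ht}(F),d)$.

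**Lemma 7.** *For every move $\gamma$ and every set $X$ of configurations, $\mathcal J[X]\equiv_{vs}\mathcal J[\gamma(X)]$.*

*Proof.* For $\gamma=\gamma_{i,P,d}$, let
$$\pi(\langle x,y,u,z\rangle)=\begin{cases}\langle x,y,(i,x)u,z\rangle&\text{if }x\ge d,\\ \langle d,f(d),(i,x)u,z\rangle&\text{if }x<d\text{ and }y=f(x),\\ \text{undefined}&\text{otherwise.}\end{cases}$$
Only finitely many values of $f$ are used, so $\pi$ is a partial recursive injection. For $q$ in its domain, $q\in A$ if and only if $\pi(q)\in A$. Its range is disjoint from $J_P\setminus A$. Therefore
$$J_{\gamma(F)}=J_P\cup\pi(J_F),\qquad J_F=A\cup\pi^{-1}(J_{\gamma(F)}).$$
Both operations can be performed effectively on texts and on indices. □

For two labels and strong reducibility, the last assertion of the next lemma is due to Jain and Stephan [6].

**Lemma 8.** *Let $E(F)$ consist of $F$ and all configurations $F\cup\{(d,\lambda)\mapsto L\}$ with $d>\operatorname{ht}(F)$ and $L\in\mathcal C$. If $\mathcal G$ is BC-learnable and $\mathcal J[E(F)]\le_r\mathcal G$, then every labelling of $\mathcal G$ has an $r$-complete fibre. In particular, this holds whenever $\mathcal G$ is $r$-complete.*

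*Proof.* Let $Q$ run the labelling machine on the output of the given reduction. It converges on every text for $J_F$. Take $\sigma$ and $d$ from Lemma 6.

Given a text for $L\in\mathcal C$, produce a text beginning with $\sigma$ for
$$J_F\cup\{\langle d,f(d),\lambda,z\rangle:z\in L\}.$$
This is a very strong reduction from $\mathcal C$ to $\mathcal J[E(F)]$. An index $e$ is translated back to an index of $\{z:\langle d,f(d),\lambda,z\rangle\in W_e\}$. Compose it with the given reduction. By Lemma 6, all resulting languages have label $Q(\sigma)$. So $\mathcal C$ is $r$-reducible to that fibre.

The last assertion follows from Lemma 5. □

## 3 Balanced BC-Learnable Classes

We now prove the main theorem. The idea is to provide, for any two boxes $U$ and $V$, a move taking the part of the class outside $U$ into $V$. This makes all halves equivalent. A reduction of the whole class cannot make use of these moves, because its output reveals after finitely many steps which moves it has applied. At that point the input can still be extended into a box where the first move is forbidden.

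**Theorem 9.** *For every BC-learnable class $\mathcal H$ there is a BC-learnable class $\mathcal L$ with the following properties.*

*(a) $\mathcal L$ has a splitting, and $\mathcal H\le_{vs}\mathcal Y\equiv_{vs}\mathcal Z$ for all halves $\mathcal Y,\mathcal Z$ of $\mathcal L$, whether or not they come from the same splitting.*

*(b) Every half of $\mathcal L$ is $vs$-symmetric.*

*(c) For each $r\in\{weak,strong,vs\}$, the following are equivalent:*

- *(i) $\mathcal H$ is $r$-complete;*
- *(ii) $\mathcal L$ is $r$-complete;*
- *(iii) $\mathcal L$ is $r$-reducible to one, and hence to each, of its halves.*

*Proof.* If $\mathcal H$ is empty, replace it by a class with one member. We may then assume $\emptyset\ne\mathcal H\subseteq\mathcal C$. Let
$$S_0=\bigl\{\{(0,\lambda)\mapsto H\}:H\in\mathcal H\bigr\}.$$
Using the constant $f(0)$, one translates texts and indices in both directions to obtain $\mathcal J[S_0]\equiv_{vs}\mathcal H$.

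**Construction.** A *candidate* consists of a type $r$ and a pair $(\Gamma,\Theta)$ of operators of the kind used in an $r$-reduction. The conditions of Definition 2 concern one input language at a time. Thus a candidate reduces a class to $\mathcal G$ exactly when it reduces each one-element subclass to $\mathcal G$. Moreover, $\mathcal G$ enters these conditions only through the requirement that the translated texts be texts for members of $\mathcal G$.

List all quadruples $(U_n,V_n,B_n,\rho_n)$ consisting of three boxes and a candidate, and let $\Gamma_n$ be the translator of $\rho_n$. Neither the list nor the construction needs to be effective.

We define sets $S_0\subseteq S_1\subseteq\cdots$ of nonempty configurations, called *seeds*, and numbers $h_n$ bounding the heights in $S_n$. Put $h_0=0$.

At stage $n$, choose $d_n>h_n$ at least as large as the depths of $U_n,V_n,B_n$. Let $P_n$ be the pattern of $V_n$ and put $\gamma_n=\gamma_{n,P_n,d_n}$. All values of $\gamma_n$ lie in $V_n$. An application of $\gamma_i$ to $F$ is *legal* if $F\notin U_i$. Write $\operatorname{cl}_n(S)$ for the closure of $S$ under legal applications of $\gamma_0,\ldots,\gamma_n$, and put
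$$X_n=\operatorname{cl}_n(S_n).$$

A configuration is an *$n$-test* if its domain contains $(d_n+1,\lambda)$ and all its cells in columns above $d_n$ have address $\lambda$. An $n$-test $F$ is a *witness* if $\rho_n$ is not a reduction of its type from $\{J_F\}$ to
$$\mathcal J\bigl[(X_n\cup\operatorname{cl}_n(\{F\}))\setminus B_n\bigr].\tag{1}$$

If there is no witness, put $S_{n+1}=S_n$ and $h_{n+1}=d_n$. Otherwise choose a witness $F$, put $S_{n+1}=S_n\cup\{F\}$ and choose $h_{n+1}\ge\operatorname{ht}(F)$, subject to one further condition. If $\Gamma_n$ maps some text for $J_F$ to a text for some $J_G$ with $G\notin\operatorname{cl}_n(S_{n+1})$, select one such $G$ and ensure $h_{n+1}\ge\operatorname{ht}(G)$.

Finally, let $X=\bigcup_nX_n$ and $\mathcal L=\mathcal J[X]$. This class is BC-learnable by Lemma 5, and $X$ is closed under legal moves. The numbers $d_n$ increase, and all members of $X_n$ have height at most $d_n$. We also have
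$$G\in X\ \text{ and }\ \operatorname{ht}(G)\le h_{n+1}\quad\Longrightarrow\quad G\in\operatorname{cl}_n(S_{n+1}).\tag{2}$$
Indeed, all seeds added after stage $n$, and all results of moves introduced after stage $n$, have height above $h_{n+1}$. No move decreases height.

**Proof of (a) and (b).** The box $[\emptyset,1]$ is disjoint from $S_0$. Given a box $V$, take $n$ with $U_n=[\emptyset,1]$ and $V_n=V$. Then $\gamma_n(S_0)\subseteq X\cap V$, so Lemma 7 gives
$$\mathcal H\le_{vs}\mathcal J[X\cap V].\tag{3}$$
In particular, $X$ meets every box. A box $[P,d]$ contains the pairwise disjoint boxes
$$[P\cup\{(x,\lambda)\mapsto C_0\},\,x+1]\qquad(x\ge d),$$
so $X$ meets every box in an infinite set. The element $\langle d,f(d),\lambda,z_0\rangle$ belongs to the languages from the first of these boxes and to none from the others. Testing for it therefore splits every class containing $\mathcal J[X\cap[P,d]]$. By Lemma 6, this applies to $\mathcal L$ and to each of its halves.

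Let $\mathcal Y,\mathcal Z$ be halves of $\mathcal L$. Lemma 6 provides boxes $U,V$ with
$$\mathcal J[X\cap U]\subseteq\mathcal L\setminus\mathcal Y,\qquad \mathcal J[X\cap V]\subseteq\mathcal Z.$$
Take $n$ with $(U_n,V_n)=(U,V)$. Then $\gamma_n$ maps $X\setminus U$ into $X\cap V$, so $\mathcal Y\le_{vs}\mathcal Z$. Also $\mathcal H\le_{vs}\mathcal Z$ by (3). As the halves were arbitrary, (a) follows. A half of a half of $\mathcal L$ is again a half of $\mathcal L$, which gives (b).

**Proof of (c).** Part (a) shows that (i) implies (ii). Lemma 8, applied to a splitting, shows that (ii) implies (iii).

Assume (iii). Applying Lemma 6 to the complementary half, we find a box $B$ and an $r$-reduction $\rho$ from $\mathcal L$ to $\mathcal J[X\setminus B]$. Fix $n$ with $(B_n,\rho_n)=(B,\rho)$, and put $b=d_n+1$.

*Claim 1. There is no witness at stage $n$.*

Otherwise, let $F$ be the chosen witness. Then $F\in X$, so $\rho_n$ reduces $\{J_F\}$ to $\mathcal J[X\setminus B_n]$. If a configuration $G$ had been selected at this stage, (2) would give $G\notin X$, which is impossible. So every text for $J_F$ is translated into a text for a member of $\mathcal J[\operatorname{cl}_n(S_{n+1})\setminus B_n]$. This is the class (1), contradicting that $F$ is a witness.

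*Claim 2. If an $n$-test $F$ has no cells in columns below $b$, then $\rho_n$ reduces $\{J_F\}$ to $\mathcal J[X_n]$.*

Suppose not. By Claim 1, some text $T$ for $J_F$ is translated into a text for $J_{w(F)}$, where $w=\gamma_{i_k}\circ\cdots\circ\gamma_{i_1}$, $k\ge0$ and all $i_j\le n$. Put
$$u_w=(i_k,b)\cdots(i_1,b).$$
For every $n$-test $F'$, the only cell of $w(F')$ in column $b$ is $(b,u_w)$, since all $d_{i_j}$ are below $b$. Note that $u_w$ determines the sequence of moves.

Choose $z\in F(b,\lambda)$. The element $q=\langle b,f(b),u_w,z\rangle$ appears in $\Gamma_n(T)$. Some finite initial segment $\sigma$ of $T$ therefore forces $q$ to appear in the translation of every text extending $\sigma$.

Let $P$ be the pattern of $U_{i_1}$ if $k>0$, and the pattern of $B_n$ if $k=0$. The depth of this box is at most $d_n$, so $F'=P\cup F$ is an $n$-test belonging to it. Since $J_F\subseteq J_{F'}$, we can extend $\sigma$ to a text $T'$ for $J_{F'}$. By Claim 1, $\Gamma_n(T')$ is a text for some $J_G$ with
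$$G\in(X_n\cup\operatorname{cl}_n(\{F'\}))\setminus B_n.$$
As $q\in J_G$, the configuration $G$ has the cell $(b,u_w)$. Its height excludes it from $X_n$. Hence it arises from $F'$ by a legal sequence of moves, and the address $u_w$ shows that this sequence is $w$.

If $k>0$, the first move is illegal because $F'\in U_{i_1}$. If $k=0$, then $G=F'\in B_n$. Both cases are contradictory, which proves the claim.

*Claim 3. The class $\mathcal J[X_n]$ has a labelling whose infinite fibres are all very strongly reducible to $\mathcal H$.*

Label $J_G$ by a code for the finite set $\operatorname{dom}G$. This can be computed in the limit from any text using the constants $f(0),\ldots,f(d_n)$, because all members of $\mathcal C$ are nonempty.

Suppose $G=w(F)$ for a seed $F$ and a sequence $w$ of the moves $\gamma_i$. We check that $\operatorname{dom}G$ determines both $w$ and $\operatorname{dom}F$. If $w$ is empty, the highest column of $G$ has only the address $\lambda$. If the last move is $\gamma_i$, every address in the highest column begins with a pair $(i,x)$. Thus the domain shows whether a move was made and which one was last. The domain before that move is recovered by discarding the columns below $d_i$ and replacing each remaining cell $(x',(i,x)u)$ by $(x,u)$. Induction completes the check.

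The seeds outside $S_0$ have distinct positive heights. Hence a fibre either has at most one member or is contained in $\mathcal J[w(S_0)]$ for a single $w$. By Lemma 7, the latter class is very strongly equivalent to $\mathcal H$. This proves the claim.

Now let $F_0=\{(b,\lambda)\mapsto C_0\}$. Every member of $E(F_0)$ satisfies the hypothesis of Claim 2, so $\mathcal J[E(F_0)]\le_r\mathcal J[X_n]$. By Lemma 8, the labelling of Claim 3 has an $r$-complete fibre. That fibre is infinite and therefore reduces to $\mathcal H$. Thus (i) holds. □

Theorem 9 answers Question 1 and determines exactly which classes lie below an example.

**Corollary 10.** *There is a BC-learnable class $\mathcal L$ which has a splitting and satisfies*
$$\mathcal L_0\equiv_r\mathcal L_1<_r\mathcal L\tag{4}$$
*for every splitting and all three reducibilities. For fixed $r$, a BC-learnable class $\mathcal H$ is $r$-reducible to a class with these properties for $\le_r$ if and only if $\mathcal H$ is $r$-incomplete.*

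*Proof.* For the first assertion, apply Theorem 9 to a finite class. Applied to an $r$-incomplete $\mathcal H$, the theorem also gives one direction of the second assertion. Conversely, a BC-learnable class above an $r$-complete class is $r$-complete. By Lemma 8 each of its splittings has an $r$-complete half, so (4) fails. □

**Corollary 11.** *For any $r$-incomplete BC-learnable classes $\mathcal H_0,\mathcal H_1,\ldots$ there is an $r$-incomplete, $vs$-symmetric BC-learnable class $\mathcal S$ with $\mathcal H_j<_r\mathcal S$ for all $j$. Hence, above every $r$-incomplete class, there is a strictly ascending chain of such classes of order type $\omega_1$.*

*Proof.* We may assume that all $\mathcal H_j\subseteq\mathcal C$. Then
$$\mathcal H=\{\{j\}\oplus H:j\in\mathbb N,\ H\in\mathcal H_j\}$$
is BC-learnable. The labelling by $j$ has only $r$-incomplete fibres, so $\mathcal H$ is $r$-incomplete by Lemma 8. Theorem 9 gives an $r$-incomplete class $\mathcal L>_r\mathcal H$. Apply the theorem again to $\mathcal L$, and let $\mathcal S$ be a half of the resulting class. The chain is obtained by recursion on the countable ordinals. □

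For BC-learning, one may prefer to read "converging to an index of $H$" in Definition 2 as "consisting almost entirely of indices of $H$". The proofs of Sections 2 and 3 are valid without change under that reading.

## 4 Asymmetric Vacillatorily Learnable Classes

Li and Stephan proved that no EX-learnable class is weakly balanced [8, Theorem 13]. We extend this to vacillatory learning, so that the class in Corollary 10 cannot be made FEX-learnable. We retain two of their ideas: iterating a self-reduction, and splitting off a sparse subclass with the oracle $K$.

**Definition 12.** A machine $M$ *nearly separates* $\mathcal L$ if it has finitely many different outputs on each text for a member of $\mathcal L$ and, for each $i$, only finitely many members of $\mathcal L$ have a text on which $M$ outputs $i$ infinitely often.

A *lock* of $M$ on $L$ is a pair $(\sigma,D)$, with $\sigma$ a finite sequence over $L$ and $D$ a finite set, such that $M(\sigma\tau)\in D$ for all finite $\tau$ over $L$.

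Locks are the usual vacillatory analogue of locking sequences; compare [2]. If $M$ has finitely many outputs on each text for $L$, then it has a lock on $L$. Otherwise one could build a text on which new outputs occur again and again.

Code the pairs $(\sigma,D)$ by numbers, and let $c_M(L)$ be the least lock on $L$, if there is one. Being a lock on $W_e$ is the conjunction of an r.e. and a co-r.e. condition. Hence the relation "$c_M(W_e)$ is defined and equals $p$" is $K$-recursive in $e$ and $p$. The same conditions can be decided in the limit from a text. So $c_M$ is a labelling of any class on which it is defined.

**Lemma 13.** *Let $a\in\mathbb N$. If $\mathcal L$ is $\mathrm{FEX}^a$-learnable and some machine nearly separates it, then $\mathcal L$ is not weakly balanced.*

*Proof.* Pad the learner's conjectures injectively with the outputs of the other machine. This gives one machine $M$ which both $\mathrm{FEX}^a$-learns and nearly separates $\mathcal L$. Write $c=c_M$, and let $D(L)$ be the finite set in the lock $c(L)$.

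On a text for $L\in\mathcal L$ beginning with the sequence of this lock, some $i\in D(L)$ is output infinitely often. It follows that $c$ has finite fibres on $\mathcal L$, and that
$$\delta(L):=\min\{|L\triangle W_i|:i\in D(L)\}\le a.$$
Finitely many membership tests distinguish the members of a fibre. Thus every one-element subclass of $\mathcal L$ is classifiable.

Suppose $\mathcal L$ is weakly balanced. Call a uniformly r.e. infinite sequence of distinct languages a *list*. We first show that every half $\mathcal Y$ contains a list. For $L\in\mathcal Y$, we have
$$\mathcal Y\le_{weak}\mathcal L\setminus\mathcal Y\subseteq(\mathcal L\setminus\mathcal Y)\cup\{L\}\le_{weak}\mathcal Y\setminus\{L\}.$$
Let $\Gamma$ be the resulting translator and $T$ a recursive text for $L$. If $\Gamma^i(T)$ and $\Gamma^j(T)$ were texts for the same language with $i<j$, then $\Gamma^{j-i}(T)$ would be a text for $L$, since $\Gamma$ is 1-1. This is impossible, so these texts enumerate a list in $\mathcal Y$.

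We now construct a half containing no list. Fix a half $\mathcal Y$. Let $k\le a$ be largest such that some list in $\mathcal Y$ has infinitely many terms with $\delta\ge k$, and fix such a list $H_0,H_1,\ldots$. Put
$$O_{j,e}=\{x:\langle e,x\rangle\in W_j\}.$$
Every list has the form $O_{j,0},O_{j,1},\ldots$ for some $j$.

Using $K$, we choose numbers $e_n,m_n$ recursively. Write $p_n=c(H_{e_n})$, $D_n=D(H_{e_n})$ and $t_n=n+\sum_{l<n}|D_l|$. At step $n$, search for $e_n,m_n$ such that:

1. $p_n>p_l$ for all $l<n$;
2. $|(H_{e_n}\triangle W_i)\cap[0,m_n)|\ge k$ for all $i\in D_n$;
3. $p_n$ is not the least lock on any $O_{j,e}$ with $j\le n$ and $e\le t_n$.

These conditions are $K$-decidable. The first and third exclude only finitely many labels, hence only finitely many terms $H_e$. Any remaining term with $\delta\ge k$ satisfies the second for large $m_n$. So the search terminates.

Let
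$$\mathcal Z_n=\{L\in\mathcal Y:c(L)=p_n,\ L\cap[0,m_n)=H_{e_n}\cap[0,m_n)\},\qquad\mathcal Z=\bigcup_n\mathcal Z_n.$$
Since the $p_n$ increase, the oracle $K$ decides whether a given $p$ equals some $p_n$, and if so finds $m_n$ and $H_{e_n}\cap[0,m_n)$. A machine can approximate these answers for its current guess at $c(L)$ and compare them with its data. Hence $\mathcal Z$ is classifiable. It is infinite and contained in $\mathcal Y$, so it is a half.

Suppose $L\in\mathcal Z_n$ and $\delta(L)\le k$. By condition 2, $L$ agrees from $m_n$ onwards with some $W_i$, $i\in D_n$. Below $m_n$ it agrees with $H_{e_n}$. There are therefore at most $|D_n|$ such languages.

Assume $O_{j,0},O_{j,1},\ldots$ is a list in $\mathcal Z$. By the maximality of $k$, only a finite number $s$ of its terms have $\delta>k$. Take $n\ge\max(j,s)$. Condition 3, applied at all steps from $n$ onwards, places its first $t_n+1$ terms in $\bigcup_{l<n}\mathcal Z_l$. Thus
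$$t_n+1\le s+\sum_{l<n}|D_l|\le t_n,$$
which is false. So the half $\mathcal Z$ contains no list, a contradiction. □

**Theorem 14.** *No FEX-learnable class is weakly balanced. For $a\in\mathbb N$, no $\mathrm{FEX}^a$-learnable class is weakly symmetric.*

*Proof.* An FEX-learner nearly separates its class, since every index it outputs infinitely often is correct. The first assertion follows from Lemma 13.

Suppose $M$ $\mathrm{FEX}^a$-learns a weakly symmetric class $\mathcal L$. We find a machine which nearly separates $\mathcal L$, contradicting Lemma 13. If all fibres of $c_M$ on $\mathcal L$ are finite, a machine computing this labelling suffices.

Otherwise let $\mathcal F$ be an infinite fibre, with lock $(\sigma,D)$. It is contained in
$$\{S\subseteq\mathbb N:|S\triangle W_i|\le a\text{ for some }i\in D\},$$
a countable closed subset of Cantor space consisting of r.e. sets. The accumulation points of $\mathcal F$ therefore form a nonempty countable compact set, which has an isolated point $R$.

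For sufficiently large $m$, the class
$$\mathcal Y=\{L\in\mathcal F:L\cap[0,m)=R\cap[0,m)\}$$
is infinite, is classifiable in $\mathcal L$, and has $R$ as its only accumulation point. By compactness, only finitely many of its members differ from $R$ at any given number. Since $R$ is r.e., the function $L\mapsto\min(L\triangle R)$ is a labelling of $\mathcal Y\setminus\{R\}$ with finite fibres.

Fix a splitting $\mathcal L_0,\mathcal L_1$ of $\mathcal L$. One of the classes $\mathcal Y\cap\mathcal L_i$ is infinite and hence a half. Symmetry gives a weak reduction from $\mathcal L$ to $\mathcal Y$. At most one language has a text which this reduction maps to a text for $R$. Thus, for some $i\in\{0,1\}$,
$$\mathcal L\le_{weak}\mathcal L_i\le_{weak}\mathcal Y\setminus\{R\}.$$
Run the machine for the above labelling on the output of the composite translator. As the translator is 1-1, the resulting machine nearly separates $\mathcal L$. □

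Neither assertion of Theorem 14 admits more anomalies. The first example below is essentially the class of [8, Theorem 10].

**Theorem 15.** *There is a $vs$-symmetric $\mathrm{EX}^*$-learnable class, and there is a strongly balanced $\mathrm{EX}^1$-learnable class.*

*Proof.* For the first class, take all $J_F$ such that every value of $F$ is $C_0$. These languages are finite variants of $A$, so a constant learner suffices. Testing for $\langle0,f(0),\lambda,z_0\rangle$ gives a splitting. By Lemma 6, each half contains all members of the class coming from some box $[F,d]$, where $J_F$ is itself in the class. By Lemma 7, the move $\gamma_{0,F,d}$ reduces the whole class to that half.

For the second class, let $i\in\{0,1\}$ and put
$$R_i=\{2x+i:x\in\mathbb N\},\qquad R_{i,n}=R_i\setminus\{2n+i\},\qquad\mathcal R_i=\{R_i\}\cup\{R_{i,n}:n\in\mathbb N\}.$$
The parity of the first datum yields both an $\mathrm{EX}^1$-learner and a splitting for $\mathcal R_0\cup\mathcal R_1$.

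A locking sequence of a classifying machine on $R_i$ is also one on almost all $R_{i,n}$. Every half therefore arises from some $\mathcal R_i$ by removing finitely many $R_{i,n}$ and adding finitely many languages $G_0,\ldots,G_{k-1}$ of the form $R_{1-i,n}$. The shift
$$s_m(L)=\{2x+i:x<m\}\cup\{y+2m:y\in L\}$$
fixes $R_i$, maps $R_{i,n}$ to $R_{i,n+m}$, and can be undone on indices. For large $m$, it reduces $\mathcal R_i$ to the half.

For the converse reduction, apply $s_k$ if the first datum has parity $i$. Otherwise wait until only one $G_j$ is consistent with the data and then enumerate $R_{i,j}$. Given an index $e$ of the image, decide in the limit whether $2j+i\notin W_e$ for some $j<k$. Return a fixed index of $G_j$ if so, and undo the shift otherwise. Thus every half is strongly equivalent to $\mathcal R_0\equiv_{vs}\mathcal R_1$. □

## 5 Conclusion

Equivalence of all halves of a BC-learnable class does not force the class to reduce to them, even weakly. Examples exist above a given class exactly when that class is incomplete. In the vacillatory hierarchy, symmetric $\mathrm{FEX}^a$-learnable classes exist exactly for $a=*$, under each of the three reducibilities. Weakly or strongly balanced ones exist exactly for $a\ne0$.

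The selection of languages in Theorem 9 is not effective. We leave open whether a uniformly r.e. BC-learnable class can have a splitting and satisfy (4), for every splitting, under all three reducibilities at once.
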